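\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vfi}{\varphi}
\newcommand{\pa}{\partial}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\ev}{\mathbf{ev}}

\begin{document}

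\title[Critical points and metric entropy]{Critical points of random height functions and the metric entropy of submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{53C65, 53C42, 55N31, 58K05, 60G15}
\keywords{Total absolute curvature, critical points, Gaussian fields, metric entropy, barcodes}

\begin{abstract}
Let $\mu$ be the expected number of critical points of a random height function on a closed $m$-manifold immersed in a Euclidean unit ball, that is, its Chern--Lashof total curvature. For $m\geq 3$ it is known that $\mu$ does not bound the volume. We prove that in these dimensions it bounds the packing numbers of the image, $\int_0^1\cP(\ve)\ve^{2m-3}d\ve\leq C_m\mu$, with a constant independent of the codimension, and we prove a matching converse. We deduce that, for $N>m\geq 3$, closed $m$-manifolds immersed in $\bR^N$ with bounded total curvature can converge to a set of positive measure if and only if $N\leq 2m-3$. For $m\geq 2$ we also obtain a lower bound, optimal up to constants, for the expected number of critical points of a Gaussian combination of orthonormal functions that immerse the manifold, in terms of their number and the maximum of the sum of their squares.
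\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

Let $M$ be a closed smooth manifold of dimension $m$, and let $F:M\to\bR^N$ be an immersion. A vector $v\in\bR^N$ defines a height function $h_v=(v,F)$, which is Morse for almost every $v$. We take $v$ to be a standard Gaussian vector and set
\begin{equation*}
\mu(F):=\bE\,\#\bigl\{x\in M;\;dh_v(x)=0\bigr\}.
\tag{$\boldsymbol{\mu}$}
\end{equation*}
This is the total absolute curvature of Chern and Lashof \cite{CL}, normalized so that it equals $2$ for a convex hypersurface.

The same number arises in the study of Gaussian fields. Consider a finite dimensional space $V\subset C^\infty(M)$ with an inner product. It is called \emph{ample} if the map $\ev:M\to V$ defined by $(\ev_x,v)=v(x)$ is an immersion. Then $\mu(M,V):=\mu(\ev)$ is the mean number of critical points of a Gaussian random function in $V$, and $|\ev_x-\ev_y|$ is the canonical distance of this field. Nicolaescu \cite{Ni} used this correspondence to compute $\mu(M,V)$ for spaces of polynomials on spheres and tori, where it grows in proportion to $\dim V$. He also introduced exponents that measure how far other spaces can depart from this behavior. Such computations need precise knowledge of the covariance kernel. Here we ask what can be said without it: \emph{how many critical points are forced by the size of the set $F(M)$ alone?}

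In low dimensions there is a classical answer. The total curvature bounds the length of a closed curve in a ball (F\'ary \cite{Fa}) and the area of a closed surface in a ball (Burago \cite{Bu}, \cite[\S 6.2]{BZ}). For $m\geq 3$ the analogous statement is false. Following a suggestion of Schlenker, Oancea \cite{Oa} constructed corrugated spheres in a fixed ball of $\bR^{m+1}$ whose volume is an arbitrarily large multiple of their total curvature. He obtained volume bounds for hypersurfaces under a Ricci curvature assumption when $m=3$, and away from the locus where the Gauss map degenerates. The entropy estimates of Vitushkin and Ivanov \cite{YC} do not fill the gap, because they involve the volume.

We show that the total curvature does control the metric entropy, with no further assumption. Denote by $\cP(X,\ve)$ the largest number of points of $X$ at mutual distances $\geq\ve$. In Theorem \ref{th: main} we prove that if $m\geq 3$ and $F(M)$ lies in a ball of radius $R$, then
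\begin{equation*}
\int_0^R\cP\bigl(F(M),\ve\bigr)\,\ve^{2m-3}\,d\ve\;\leq\; C_m\,R^{2m-2}\,\mu(F).
\tag{$\boldsymbol{A}$}\label{tag: A}
\end{equation*}
The constant depends neither on $N$ nor on the topology of $M$. In particular $\cP(F(M),\ve)\leq C_m\mu(F)(R/\ve)^{2m-2}$ for $\ve\leq R$. The exponent is $2m-2$, and it agrees with the dimension only for surfaces.

The inequality (\ref{tag: A}) is sharp at all scales simultaneously. Given a bounded nonincreasing function $f:(0,1]\to[1,\infty)$, we construct in Theorem \ref{th: converse} an embedding $F$ of $S^m$ in a Euclidean ball, of radius depending only on $m$, such that
\begin{equation*}
\cP\bigl(F(S^m),\ve\bigr)\geq f(\ve)\;\;\forall\ve\in(0,1],\qquad \mu(F)\leq C_m\int_0^1f(\ve)\,\ve^{2m-3}\,d\ve .
\tag{$\boldsymbol{B}$}\label{tag: B}
\end{equation*}

We then consider Hausdorff limits in $\bR^N$ of immersed closed $m$-manifolds with bounded total curvature, $N>m\geq3$. By Theorem \ref{th: limits}, such a limit has zero $(2m-2)$-dimensional measure, and the largest possible Hausdorff dimension is $\min(N,2m-2)$. Moreover,
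\begin{equation*}
\mbox{some limit has positive Lebesgue measure}\;\Longleftrightarrow\; N\leq 2m-3.
\tag{$\boldsymbol{C}$}\label{tag: C}
\end{equation*}
For example, immersed $4$-spheres in $\bR^5$ with total curvature as close as we like to that of a convex hypersurface can fill an open set in the limit. No sequence of closed $3$-manifolds in $\bR^4$ with bounded total curvature can do this.

In the last section we return to the setting of \cite{Ni}. Suppose that $m\geq2$, that $V$ is ample of dimension $N$, and that its inner product is that of $L^2(\nu)$ for a probability measure $\nu$. If $\Psi_1,\dots,\Psi_N$ is an orthonormal basis, then Theorem \ref{th: L2} states that
\begin{equation*}
\sum_{i=1}^N\Psi_i^2\leq B^2N\;\mbox{ on $M$}\quad\Longrightarrow\quad \mu(M,V)\geq c_m\,\frac{N}{B^{m-1}}.
\tag{$\boldsymbol{D}$}\label{tag: D}
\end{equation*}
In Theorem \ref{th: L2sharp} we show that, on every closed connected manifold of dimension $\geq2$, the power of $B$ is optimal and the lower complexity $\kappa_*(M)$ defined in \cite{Ni} is zero.

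Here is the plan of the proof of (\ref{tag: A}). The volume is the mean number of points in a slice of codimension $m$, so this number is not controlled by $\mu$. We use slices of positive thickness instead, and count only the cohomology that survives a further thickening. The key estimate, Proposition \ref{prop: min}, concerns the minimum of $k$ independent height functions: the expected sum of the $(k-1)$-th powers of the lengths of its bars is $O(\mu)$. It follows from an inequality for barcodes in one-parameter families, Theorem \ref{th: family}. Since $m$ height functions cannot separate the points of a set whose apparent dimension exceeds $m$, we need more of them. A Helly type argument shows that the additional functions cost only a constant factor.

Several ingredients come from earlier work. Persistence was applied to F\'ary type inequalities by Cohen-Steiner and Edelsbrunner \cite{CE}, and moving barcodes were studied in \cite{CEM}. The use of exact sequences to estimate persistent Betti numbers follows Buhovsky, Payette, I.~Polterovich, L.~Polterovich, Shelukhin and Stojisavljevi\'c \cite{BP}. The non-persistent form of Lemma \ref{lem: helly} is standard; compare \cite{Ba}. Splitting off an independent Gaussian velocity is the device of Maurey and Pisier \cite{Pi}. Our examples are built by iterating the corrugation in \cite{Oa}.

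\section*{Notations}

\begin{enumerate}
\item \emph{Closed} means compact without boundary. Balls $B(z,r)$ are closed. Unless we say otherwise, $C$ denotes positive constants that depend only on $m$.

\item \emph{Definable} means definable in the o-minimal structure $\bR_{\rm an,exp}$. We use triangulation, $C^1$ cell decomposition, Hardt's triviality theorem, and the uniform bound on the number of connected components in a definable family; see \cite{vdD,DM}. In particular, all the quantities that we integrate are measurable.

\item $H^*$ denotes cohomology with coefficients in $\bZ/2$, summed over all degrees. For a continuous definable function $g$ on a compact definable set, and $u\leq u'$, we put
\[
\rho_g(u,u'):=\rank\bigl(H^*(\{g\leq u'\})\to H^*(\{g\leq u\})\bigr).
\]
The \emph{barcode} of $g$ is the unique finite multiset of intervals $[a,b)$, $a<b\leq\infty$, such that $\rho_g(u,u')$ is the number of these intervals, or \emph{bars}, that contain both $u$ and $u'$. A Morse function has at most as many bars as critical points.

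\item We use the \emph{stability theorem} \cite{CEH}. If $\|g-g'\|_\infty\leq\eta$, there is a partial matching between the barcodes of $g$ and $g'$ which moves endpoints by at most $\eta$ and leaves unmatched only bars of length $\leq2\eta$.
\end{enumerate}

\section{Barcodes in one-parameter families}

Fix $L\geq1$. The \emph{truncated barcode} $\cB(g)$ consists of the nonempty intersections of the bars of $g$ with $[-L,L)$. It depends only on $\bar g:=\max(-L,\min(L,g))$. Hence the stability theorem holds for truncated barcodes under the assumption $\|\bar g-\bar g'\|_\infty\leq\eta$. We write $\ell$ for the length of a bar, we let $n_\delta(g)$ be the number of bars of $\cB(g)$ with $\ell>\delta$, and we set
\begin{equation}
\Pi_\delta(g):=\sum_{\cB(g)}(\ell-\delta)_+=\int_{-L<u<L-\delta}\rho_g(u,u+\delta)\,du\;\leq\; 2L\,n_\delta(g).
\label{eq: Pi}
\end{equation}

Consider a definable family $(g_y)_{y\in Y}$ of continuous functions on a compact definable set $X$. By Hardt's theorem, applied to pairs of sublevel sets, $\rho_{g_y}(u,u')$ is a definable function of $(y,u,u')$ with finitely many values. We order the bars lexicographically. Then $Y$ splits into finitely many cells, on each of which $\cB(g_y)$ consists of a fixed number of bars $[a_i(y),b_i(y))$ with definable $C^1$ endpoints.

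\begin{lemma}\label{lem: speed}
Suppose that $y$ lies in an open cell and $\|\bar g_{y+t\dot y}-\bar g_y\|_\infty\leq\Lambda|t|+o(t)$. Then the derivatives of all the $a_i$ and $b_i$ at $y$ in the direction $\dot y$ are at most $\Lambda$ in absolute value.
\end{lemma}

\begin{proof}
For small $t$ the $i$-th bar at $y+t\dot y$ is too long to remain unmatched. By continuity, its partner has the same endpoints as the $i$-th bar at $y$.
\end{proof}

\begin{lemma}\label{lem: rank}
Let $A_j\to B_j\to C_j$, $j=0,1,2$, be exact sequences of vector spaces, with morphisms of sequences from the $j$-th to the $(j+1)$-th. Then
\[
\rank(B_0\to B_2)\leq\rank(C_0\to C_1)+\rank(A_1\to A_2).
\]
\end{lemma}

\begin{proof}
The kernel of $B_0\to C_1$ has codimension at most $\rank(C_0\to C_1)$, and its image in $B_1$ is contained in the image of $A_1$.
\end{proof}

The next result bounds the barcode of a function on $X\times[0,1]$ by the distance travelled by the bars of its restrictions. What matters is that the short bars do not appear in the bound.

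\begin{theorem}\label{th: family}
Let $G:X\times[0,1]\to\bR$ be continuous and definable, and let $[a_i(t),b_i(t))$ be the truncated bars of $g_t:=G(-,t)$. For all but finitely many $\delta>0$,
\[
\Pi_{2\delta}(G)\leq 2\,\Pi_\delta(g_0)+2\int_0^1\sum_{i:\;b_i-a_i>\delta}\bigl(|\dot a_i|+|\dot b_i|\bigr)\,dt.
\]
\end{theorem}

\begin{proof}
The endpoints are bounded definable $C^1$ functions on the components of $[0,1]\setminus T_0$, where $T_0$ is a finite set containing $0$ and $1$. Let $\Sigma\subset[0,1]\times[-L,L]$ be the closure of the union of their graphs. It meets every vertical line in a finite set.

We discard the finitely many $\delta$ that are equal to the difference of two endpoint functions on some interval. Then all but finitely many $u\in(-L,L-\delta)$ are \emph{generic} in the following sense. The horizontal lines at heights $u$ and $u+\delta$ meet $\Sigma$ at finitely many times, none of these times is in $T_0$, and the two lines never meet $\Sigma$ at the same time.

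Let $\cH_u$ be the sum of all the higher direct images of the constant sheaf $\bZ/2$ under the projection $\{G\leq u\}\to[0,1]$. The projection is proper, so the stalk of $\cH_u$ at $t$ is $H^*(\{g_t\leq u\})$.

\smallskip
\noindent\textbf{Step 1.} \emph{If $|u|<L$ and $(t,u)\notin\Sigma$, then $\cH_u$ is constant near $t$.}

Choose a small $\eta>0$ and an interval $T$, a neighborhood of $t$ in $[0,1]$, such that $T\times[u-2\eta,u+2\eta]$ misses $\Sigma$ and the heights $\pm L$, and $\|g_{t'}-g_t\|_\infty\leq\eta$ for $t'\in T$. Let $\cC_w$ be the constant sheaf on $T$ with stalk $H^*(\{g_t\leq w\})$. The inclusions of sublevel sets give morphisms of sheaves on $T$,
\[
\cH_{u+2\eta}\to\cC_{u+\eta}\to\cH_u\to\cC_{u-\eta}.
\]
No bar begins or ends in the rectangle, so the composite of any two consecutive arrows is an isomorphism on stalks. Thus the middle arrow is an isomorphism.

\smallskip
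\noindent\textbf{Step 2.} Let $u$ be generic and let $\cK_u$ be the image of $\cH_{u+\delta}\to\cH_u$. Let $c(u)$ be the number of pairs $(t,i)$ such that $b_i(t)-a_i(t)>\delta$ and either $a_i(t)=u$ or $b_i(t)=u+\delta$. We claim that
\begin{equation}
\dim H^*([0,1];\cK_u)\leq k(u):=\rho_{g_0}(u,u+\delta)+c(u).
\label{eq: k}
\end{equation}

Let $0=t_0<\dots<t_q=1$ consist of $0$, $1$ and the times at which one of the two lines meets $\Sigma$. By Step 1, $\cK_u$ is constant on each $(t_{j-1},t_j)$ and near $1$. Denote by $\psi_j$ the natural map from its stalk at $t_j$ to its stalk on $(t_{j-1},t_j)$. The compactly supported cohomology of $\cK_u$ on $(t_{j-1},t_j]$ is $\ker\psi_j\oplus\coker\psi_j$. Adding these intervals one at a time to $\{0\}$, we get
\[
\dim H^*([0,1];\cK_u)\leq\rho_{g_0}(u,u+\delta)+\sum_{0<j<q}\bigl(\dim\ker\psi_j+\dim\coker\psi_j\bigr).
\]
Near $t_j$ at least one of the sheaves $\cH_{u+\delta}$, $\cH_u$ is constant. In the first case $\cK_u$ is a quotient of a constant sheaf, and $\psi_j$ is onto. In the second it is a subsheaf of a constant sheaf, and $\psi_j$ is injective. In both cases the $j$-th summand is the size of the jump, from the left, at $t_j$ of
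\[
\dim(\cK_u)_t=\#\{i;\;a_i(t)\leq u,\;b_i(t)>u+\delta\}.
\]
A bar can contribute to this jump only if, at time $t_j$, either $a_i=u$ and $b_i>u+\delta$, or $a_i<u$ and $b_i=u+\delta$. This proves (\ref{eq: k}).

\smallskip
\noindent\textbf{Step 3.} The Leray spectral sequence reduces to natural exact sequences
\[
0\to H^1([0,1];\cH_u)\to H^*(\{G\leq u\})\to H^0([0,1];\cH_u)\to0.
\]
The maps on the outer terms induced by $\cH_{u+\delta}\to\cH_u$ factor through the cohomology of $\cK_u$. If $u$ and $u+\delta$ are generic, Lemma \ref{lem: rank} gives $\rho_G(u,u+2\delta)\leq k(u+\delta)+k(u)$. Now integrate in $u$ and use (\ref{eq: Pi}). By the change of variables formula, $\int c(u)\,du$ is at most the integral in the statement.
\end{proof}

\section{Minima of random height functions}

In this section $M$ is a closed real analytic submanifold of a Euclidean space, and $F:M\to\bR^N$ is an analytic immersion with $|F|\leq1$. For $0<\sigma\leq1$, let $\cF_k(\sigma)$ be the class of random functions
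\[
\phi=\min_{1\leq i\leq k}\,(h_{v_i}+c_i),
\]
where the $c_i\in[-L,L]$ are constants and the $v_i$ are independent centered Gaussian vectors with covariances $\sigma_i^2\cdot\mathrm{Id}$, $\sigma\leq\sigma_i\leq1$.

\begin{proposition}\label{prop: min}
There is a constant $C(k,\sigma,L)$ such that, for every $\phi\in\cF_k(\sigma)$,
\[
\bE\sum_{\cB(\phi)}\ell^{\,k-1}\leq C(k,\sigma,L)\,\mu(F).
\]
\end{proposition}

\begin{proof}
We argue by induction on $k$, for all $\sigma$ at once. The constants in this proof depend on $k,\sigma,L$. For $k=1$ the function $\phi$ is almost surely Morse, and the sum is the number of its truncated bars.

Let $\phi\in\cF_{k+1}(\sigma)$, and let $\phi'$ be the minimum of its first $k-1$ terms, with $\phi'=+\infty$ if $k=1$. We interpolate between the last two terms:
\[
w_t=(1-t)v_k+tv_{k+1},\qquad e_t=(1-t)c_k+tc_{k+1},\qquad G(-,t)=g_t=\min(\phi',\,h_{w_t}+e_t).
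\]
Then $g_t\in\cF_k(\sigma/\sqrt2)$ for each $t\in[0,1]$. The projection $M\times[0,1]\to M$ maps $\{G\leq u\}$ onto $\{\phi\leq u\}$, and its fibers are closed intervals. By the Vietoris--Begle theorem, $G$ and $\phi$ have the same barcode.

To apply Theorem \ref{th: family} we estimate the speed of the bars of $g_t$. Regard $\min(\phi',h_w+e_t)$ as a definable family with parameter $y=(v_1,\dots,v_{k-1},w,t)$. For almost every $t$, the random point $y(t)=(v_1,\dots,v_{k-1},w_t,t)$ lies almost surely in an open cell. There, any endpoint $a$ of a truncated bar satisfies
\begin{equation}
|\pa_ta|\leq2L,\qquad|\nabla_wa|\leq1,\qquad|(\nabla_wa,w)|\leq2L.
\label{eq: three}
\end{equation}
All three bounds follow from Lemma \ref{lem: speed}. The first uses $|\dot e_t|\leq2L$, and the second uses $|F|\leq1$. For the third, replace $w$ by $\lambda w$ with $\lambda$ near $1$. The truncation of $\lambda h_w(x)+e_t$ varies with $\lambda$ only where $|\lambda h_w(x)+e_t|\leq L$, and there its derivative $h_w(x)$ is at most $2L/\lambda$ in absolute value.

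Gaussian regression gives $\dot w_t=v_{k+1}-v_k=\alpha_tw_t+\zeta_t$. Here $\alpha_t$ is a constant with $|\alpha_t|\leq2/\sigma^2$, and $\zeta_t$ is a centered Gaussian vector with covariance $\leq2\cdot\mathrm{Id}$, independent of $y(t)$. Thus
\[
\frac{d}{dt}a(y(t))=\pa_ta+\alpha_t(\nabla_wa,w_t)+(\nabla_wa,\zeta_t).
\]
By (\ref{eq: three}), the conditional expectation of $|\dot a|$ given $y(t)$ is at most $2L+4L/\sigma^2+\sqrt2$. This bound does not involve $N$. The lengths of the bars of $g_t$ are determined by $y(t)$. Therefore Theorem \ref{th: family}, (\ref{eq: Pi}) and Fubini's theorem imply that, for almost every $\delta>0$,
\begin{equation}
\bE\,\Pi_{2\delta}(\phi)\leq C\Bigl(\bE\,n_\delta(g_0)+\int_0^1\bE\,n_\delta(g_t)\,dt\Bigr).
\label{eq: rec}
\end{equation}
If $k=1$, the right-hand side is at most $C\mu(F)$, and we let $\delta\to0$. If $k\geq2$, we multiply (\ref{eq: rec}) by $\delta^{k-2}$ and integrate. Since
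\[
\int_0^\infty\delta^{k-2}n_\delta\,d\delta=\frac{1}{k-1}\sum\ell^{\,k-1},\qquad
\int_0^\infty\delta^{k-2}\,\Pi_{2\delta}\,d\delta=\frac{2^{1-k}}{k(k-1)}\sum\ell^{\,k},
\]
the induction hypothesis applied to the functions $g_t$ completes the proof.
\end{proof}

\section{The entropy inequality}

We prove (\ref{tag: A}) in a local form, which will be needed in Section \ref{s: L2}.

\begin{theorem}\label{th: main}
Let $M$ be a closed manifold of dimension $m\geq2$, and let $F:M\to\bR^N$ be a smooth immersion whose image lies in a ball of radius $R$. Let $X=F(M)\cap B(z,r)$, where $z\in\bR^N$ and $0<r\leq R$. Then
\begin{equation}
\cP(X,\ve)\leq C_m\,\mu(F)\Bigl(\frac{rR}{\ve^2}\Bigr)^{m-1},\qquad0<\ve\leq r.
\label{eq: main1}
\end{equation}
If $m\geq3$, then moreover
\begin{equation}
\int_0^r\cP(X,\ve)\,\ve^{2m-3}\,d\ve\leq C_m\,\mu(F)\,(rR)^{m-1}.
\label{eq: main2}
\end{equation}
The constant $C_m$ depends only on $m$.
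\end{theorem}

The restriction $m\geq3$ in (\ref{eq: main2}) is necessary, since the integral diverges for any piece of a surface.

We first need a topological lemma. Assume that $M$ is definable, and let $A_1(u),\dots,A_n(u)$, $u\geq0$, be increasing families of compact definable subsets of $M$. We write $A_I=\bigcap_{i\in I}A_i$, with $A_\emptyset=M$. For any family $A$ of sets or pairs built from these, $\rho_A(u,u')$ is the rank of $H^*(A(u'))\to H^*(A(u))$. We say that $A$ is \emph{dominated} by a collection $\cC$ of such families if there is an integer $T$, depending only on $n$, such that
\begin{equation}
\rho_A(u,u+T\delta)\leq T\sum_{A'\in\cC}\;\sum_{j=0}^{T-1}\rho_{A'}\bigl(u+j\delta,u+(j+1)\delta\bigr),\qquad\forall u\geq0,\;\delta>0.
\label{eq: dom}
\end{equation}
We use the same term for the part of $H^*(A)$ in a range of degrees. The inequality survives if $T$ is increased, and domination is transitive. By Lemma \ref{lem: rank}, the middle term of a natural exact sequence is dominated by its two neighbors.

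\begin{lemma}\label{lem: helly}
The family $A_1\cap\dots\cap A_n$ is dominated
\begin{enumerate}
\item[(a)] by the unions $\bigcup_{j\in J}A_j$, $J\neq\emptyset$;
\item[(b)] by the intersections $A_I$ with $|I|\leq m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Mayer--Vietoris sequence, it is dominated by $A_n$, $\bigcap_{i<n}A_i$ and $\bigcap_{i<n}(A_i\cup A_n)$. Use induction on $n$.

(b) It suffices to show that, if $n>m$, it is dominated by the $A_I$ with $|I|<n$. For disjoint sets of indices $I,J$, let $[I,J]$ be the pair $\bigl(A_I,\,A_I\cap\bigcup_{j\in J}A_j\bigr)$. For $i\notin I\cup J$, excision and the sequence of a triple give a long exact sequence
\[
\cdots\to H^q[I,J\cup i]\to H^q[I,J]\to H^q[I\cup i,J]\to H^{q+1}[I,J\cup i]\to\cdots.
\]
By induction on $|J|$, the pair $[I,J]$ is dominated by the $A_{I'}$ with $I'\subset I\cup J$.

Now set $I_j=\{1,\dots,j\}$, $J_j=\{j+1,\dots,n\}$ and $D_j=H^{\geq n-j}[I_j,J_j]$. The same sequence shows that $D_j$ is dominated by $D_{j-1}$ and the pair $[I_{j-1},J_j]$, which involves only $n-1$ indices. Finally $D_n=H^*(A_1\cap\dots\cap A_n)$, while $D_0=0$ because $n>\dim M$.
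\end{proof}

\begin{proof}[Proof of Theorem \ref{th: main}]
By Whitney's theorem we may realize $M$ as an analytic submanifold of a Euclidean space, and then $F$ is a $C^2$ limit of analytic immersions $F'$. The total curvature is the integral of a continuous function of the $2$-jet of the immersion \cite{CL}, so $\mu(F')\to\mu(F)$. Given $\ve_0>0$, for $F'$ close to $F$ we have
\[
\cP(X,\ve)\leq\cP\bigl(F'(M)\cap B(z,2r),\ve/2\bigr),\qquad\forall\ve\geq\ve_0.
\]
Thus it suffices to treat analytic immersions. If $X\neq\emptyset$, then $F(M)\subset B(z,3R)$. After a translation and a dilation, which preserve $\mu$, we may therefore assume that
\[
z=0,\qquad|F|\leq1,\qquad r\leq R=1.
\]
We write $\mu=\mu(F)$ and $X_t=F(M)\cap B(0,t)$, and we fix $\ve\in(0,r]$.

\smallskip
\noindent\textbf{Step 1. The choice of a scale.}
Set $P_j=\cP(X_{2r-2^{-j}\ve},2^{-j}\ve)$, $j\geq0$. Since $F$ is Lipschitz, $P_j=O(2^{mj})$ as $j\to\infty$. Hence $2^{-2mj}P_j$ attains its maximum at some $j_0$. With $\ve'=2^{-j_0}\ve$ and $P=P_{j_0}$ we have
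\begin{equation}
\cP(X_r,\ve)\leq P_0\leq2^{-2mj_0}P,\qquad P_{j_0+j}\leq2^{2mj}P\;\;\forall j\geq0.
\label{eq: scale}
\end{equation}
Choose points $y_\alpha=F(x_\alpha)\in X_{2r-\ve'}$, $1\leq\alpha\leq P$, at mutual distances $\geq\ve'$. The sets $Y_\alpha=F(M)\cap B(y_\alpha,\ve'/4)$ lie in $X_{2r-\ve'/2}$, at mutual distances $\geq\ve'/2$. Thus $\sum_\alpha\cP(Y_\alpha,2^{-j}\ve')\leq P_{j_0+j}$ for $j\geq1$, and
\[
\sum_\alpha\sum_{j\geq1}2^{-(2m+1)j}\,\cP(Y_\alpha,2^{-j}\ve')\leq P.
\]
It follows that at least $P/2$ of the indices $\alpha$ are \emph{good}, meaning that
\[
\cP(Y_\alpha,2^{-j}\ve')\leq2\cdot2^{(2m+1)j},\qquad\forall j\geq1.
\]

\smallskip
\noindent\textbf{Step 2. A random grid.}
For a good $\alpha$, the set of unit vectors
\[
\bigl\{4(y-y_\alpha)/\ve';\;y\in F(M),\;|y-y_\alpha|=\ve'/4\bigr\}
\]
satisfies the assumption of Lemma \ref{lem: proj} with $q=2m+1$ and $D=2^{4m+3}$. Let $n$ and $\gamma$ be given by that lemma. They depend only on $m$. Put
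\[
s=\gamma\ve'/4,\qquad a=5\sqrt n\,r,\qquad L=15\sqrt n,
\]
and let $v_1,\dots,v_n$ be independent standard Gaussian vectors. For a good $\alpha$, each of the events
\begin{align}
&\max_i|h_{v_i}(x)-h_{v_i}(x_\alpha)|\geq s\quad\mbox{whenever }|F(x)-y_\alpha|=\ve'/4,\label{eq: ev1}\\
&\max_i|h_{v_i}(x_\alpha)|\leq4\sqrt n\,r\label{eq: ev2}
\end{align}
has probability at least $3/4$. For the second this is Chebyshev's inequality, since $|y_\alpha|\leq2r$.

Let $\theta_1,\dots,\theta_n$ be uniformly distributed in $[0,s)$, independent of each other and of the $v_i$. Define
\[
Z_i=(\theta_i+s\bZ)\cap[-a,a],\qquad A_i(u)=\bigl\{x\in M;\;\dist(h_{v_i}(x),Z_i)\leq u\bigr\},\qquad A=\bigcap_{i=1}^nA_i.
\]
Call a good index $\alpha$ \emph{visible} if (\ref{eq: ev1}) and (\ref{eq: ev2}) hold and $x_\alpha\in A(s/8)$. Given vectors $v_i$ satisfying (\ref{eq: ev2}), the last condition has probability $4^{-n}$. So a good index is visible with probability at least $4^{-n}/2$.

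On a connected component of $A(3s/8)$ each $h_{v_i}$ oscillates by at most $3s/4$. If $\alpha$ is visible, (\ref{eq: ev1}) shows that $F$ maps the component containing $x_\alpha$ into $Y_\alpha$. Thus the points $x_\alpha$ with $\alpha$ visible lie in $A(s/8)$, and in distinct components of $A(3s/8)$. Looking at $H^0$ we deduce
\begin{equation}
\bE\,\rho_A(s/8,3s/8)\geq4^{-n-1}P.
\label{eq: lower}
\end{equation}

\smallskip
\noindent\textbf{Step 3. The upper bound.}
For $u<s/2$, the set $A_I(u)$ is the disjoint union of the compact sets
\[
Q_p(u)=\bigcap_{i\in I}\{h_{v_i}-p_i\leq u\}\cap\{p_i-h_{v_i}\leq u\},\qquad p\in Z_I:=\prod_{i\in I}Z_i.
\]
Let $\cC_{I,p}$ be the collection of unions of nonempty subfamilies of these $2|I|$ families. If a union involves both families with the same index $i$, it equals $M$. Otherwise it is the family of sublevel sets of a function
\begin{equation}
\min_{i\in J}\;\pm(h_{v_i}-p_i),\qquad\emptyset\neq J\subset I,
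\label{eq: minJ}
\end{equation}
with some choice of signs.

Let $T=T(m)$ be large enough for both parts of Lemma \ref{lem: helly}, applied to at most $\max(n,2m)$ families. Put $\delta=s/(4T^2)=\gamma'\ve'$, where $\gamma'\in(0,1)$ depends only on $m$. We apply part (b) to $A$ with step $T\delta$, and then part (a) to each $Q_p$ with step $\delta$. With $u_j=s/8+j\delta$ this gives
\begin{equation}
\rho_A(s/8,3s/8)\leq C\dim H^*(M)+C\sum_{1\leq|I|\leq m}\;\sum_{0\leq j<T^2}\;\sum_{p\in Z_I}\;\sum_{A'\in\cC_{I,p}}\rho_{A'}(u_j,u_j+\delta).
\label{eq: upper}
\end{equation}

Fix $I$, $j$ and the type of the union $A'$, and let $k=|I|$. Averaging over the $\theta_i$ turns $\sum_{p\in Z_I}$ into $s^{-k}\int_{[-a,a]^k}dp$. By the Morse inequalities $\dim H^*(M)\leq\mu$, so the case $A'=M$ contributes at most $(2a/s)^k\mu$.

In the case (\ref{eq: minJ}) we may assume, by symmetry, that all the signs are $+$ and $J=\{1,\dots,l\}$. The function is then $\phi_c-p_1$, where
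\[
\phi_c=\min_{i\leq l}(h_{v_i}+c_i)\in\cF_l(1),\qquad c_i=p_1-p_i\in[-2a,2a].
\]
We use $p_1,c_2,\dots,c_l$ as variables in place of $p_1,\dots,p_l$. By (\ref{eq: Pi}),
\[
\int_{-a}^a\rho_{\phi_c}(u_j+p_1,\,u_j+p_1+\delta)\,dp_1\leq\Pi_\delta(\phi_c).
\]
Let $\Phi_l(\delta)$ be the mean of $\bE\,\Pi_\delta(\phi_c)$ over $c\in\{0\}\times[-2a,2a]^{l-1}$. The expected contribution of this case is then at most $s^{-k}(4a)^{k-1}\Phi_l(\delta)$.

The function
\[
\Theta(\delta):=\delta^{m-2}\Bigl(\mu+\sum_{l=1}^m\Phi_l(\delta)\Bigr)
\]
depends on $F$ and $r$, but not on $\ve$. Since $k\leq m$, $s\leq a$ and $r\leq1$, the estimates (\ref{eq: lower}) and (\ref{eq: upper}) give
\begin{equation}
(\ve')^{2m-2}P\leq C\,r^{m-1}\,\Theta(\gamma'\ve').
\label{eq: P}
\end{equation}

\smallskip
\noindent\textbf{Step 4. Summation over the scales.}
Truncated bars have length at most $2L$. Hence Proposition \ref{prop: min} gives $\bE\sum_{\cB(\phi_c)}\ell^{\,m-1}\leq C\mu$ for every $l\leq m$. We have $\delta^{m-2}(\ell-\delta)_+\leq\ell^{\,m-1}$, and for $m\geq3$ also $\int_0^\infty\delta^{m-3}(\ell-\delta)_+\,d\delta\leq\ell^{\,m-1}$. Consequently
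\begin{equation}
\sup_{0<\delta\leq1}\Theta(\delta)\leq C\mu,\qquad\mbox{and}\qquad\int_0^1\Theta(\delta)\,\frac{d\delta}{\delta}\leq C\mu\;\;\mbox{if $m\geq3$}.
\label{eq: Theta}
\end{equation}
By (\ref{eq: scale}) and (\ref{eq: P}),
\[
\ve^{2m-2}\,\cP(X_r,\ve)\leq4^{-j_0}(\ve')^{2m-2}P\leq C\,r^{m-1}\sum_{j\geq0}4^{-j}\,\Theta(\gamma'2^{-j}\ve).
\]
The first bound in (\ref{eq: Theta}) now gives (\ref{eq: main1}). Integrating against $d\ve/\ve$ and using the second bound gives (\ref{eq: main2}).
\end{proof}

\section{Fins and space-filling spheres}

Fix a smooth definable function $\beta:\bR\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The usual construction from $e^{-1/t}$ provides one. We use coordinates $(y,z)\in\bR^{m-1}\times\bR$. Given $b,d>0$ and a closed interval $I$ with midpoint $z_I$, the \emph{fin} with data $(b,d,I)$ is the smooth function
\[
\vfi(y,z)=\beta\Bigl(\frac{|y|-b}{d}\Bigr)\,\beta\Bigl(\frac{4|z-z_I|}{|I|}-1\Bigr).
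\]
It is supported in $\{|y|\leq b+d\}\times I$, and it equals $1$ when $|y|\leq b$ and $z$ is in the middle half of $I$.

Fix an embedding $F_0:S^m\to\bR^{m+1}\subset\bR^N$ onto a smooth convex hypersurface that contains the flat piece $\{|y|\leq3,\,|z|\leq3\}$. Thus $\mu(F_0)=2$. We write $\bR^N=\bR^{m-1}\times\bR^k$, so that $F_0=(y,ze_1)$ on this piece. Fins supported in its interior are regarded as functions on $S^m$.

\begin{lemma}\label{lem: fin}
Let $F:S^m\to\bR^N$ be an immersion such that $F-F_0$ is constant near the support of the fin $\vfi$. If $a\in\bR^k$ is not a multiple of $e_1$, then $F+\vfi a$ is an immersion and
\[
\mu(F+\vfi a)\leq\mu(F)+C\,(|a|/d)^{m-1}.
\]
\end{lemma}

\begin{proof}
Nothing changes outside the support. On it, the $\bR^{m-1}$ component of $F+\vfi a$ is $y$ plus a constant, and its $z$-derivative is $(0,e_1+\pa_z\vfi\cdot a)\neq0$. So the map is an immersion. Near the support, the height function of $(\xi,\eta)\in\bR^{m-1}\times\bR^k$ is
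\[
(\xi,y)+\eta_1z+(\eta,a)\,\vfi(y,z)+\mbox{const}.
\]
These functions lie in a definable family that depends only on $m$, so each has at most $C$ isolated critical points. There are none unless $|\xi|\leq C|(\eta,a)|/d$. Since $\xi$ and $\eta$ are independent, this event has probability at most $C(|a|/d)^{m-1}$.
\end{proof}

\begin{theorem}\label{th: converse}
Let $m\geq3$, and let $f:(0,1]\to[1,\infty)$ be bounded and nonincreasing. For some $N$ there is an embedding $F$ of $S^m$ in a ball of $\bR^N$, of radius depending only on $m$, which satisfies {\rm(\ref{tag: B})}.
\end{theorem}

\begin{proof}
Choose $J$ with $2^{J(m-1)}\geq\sup f$. For $0\leq j\leq J$ take $n_j=\lceil2^{-j(m-1)}f(2^{-j-1})\rceil$ fins \emph{of generation $j$}. All the fins have $b=d=1$, and their intervals are pairwise disjoint in $[-2,2]$. For each fin $\vfi$ of generation $j$ add to $F_0$ the term $2^{-j}\vfi\,e_\vfi$, where the vectors $e_\vfi$ are orthonormal and orthogonal to $\bR^{m+1}$. The result is an embedding $F$ with $|F-F_0|\leq1$.

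The ball $\{|y|\leq1\}$ contains at least $2^{j(m-1)}$ points at mutual distances $\geq2^{-j}$. Lift them to the top $z=z_I$ of each fin of generation $j$. This shows that
\[
\cP(F(S^m),2^{-j})\geq n_j2^{j(m-1)}\geq\max\bigl(f(2^{-j-1}),\,2^{j(m-1)}\bigr),
\]
and therefore $\cP(F(S^m),\ve)\geq f(\ve)$ for all $\ve\leq1$. By Lemma \ref{lem: fin},
\[
\mu(F)\leq2+C\sum_jn_j2^{-j(m-1)}\leq C+C\sum_j2^{-j(2m-2)}f(2^{-j-1})\leq C\int_0^1f(\ve)\,\ve^{2m-3}\,d\ve.
\]
In the last step we used that $f$ is nonincreasing and $f\geq1$.
\end{proof}

\begin{theorem}\label{th: limits}
Let $N>m\geq3$.

\noindent{\rm(a)} Suppose that the compact set $X\subset\bR^N$ is the Hausdorff limit of the images of immersions $F_j$ of closed $m$-manifolds, with $\sup_j\mu(F_j)<\infty$. Then $\cP(X,\ve)=o(\ve^{2-2m})$ as $\ve\to0$. In particular, $X$ has zero $(2m-2)$-dimensional Hausdorff measure.

\noindent{\rm(b)} For every $\tau>2$ there are immersions $F_j:S^m\to\bR^N$ with $\mu(F_j)\leq\tau$ which converge uniformly to a map $F_\infty$ with the following property. If $N\leq2m-3$, the image of $F_\infty$ has nonempty interior. If $N\geq2m-2$, it has Hausdorff dimension $2m-2$.
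\end{theorem}

\begin{proof}
(a) The images $X_j$ lie in a fixed ball, and $\cP(X,2\ve)\leq\liminf_j\cP(X_j,\ve)$. By (\ref{eq: main2}) and Fatou's lemma, $\cP(X,t)t^{2m-3}$ is integrable near $0$. By monotonicity,
\[
\ve^{2m-2}\,\cP(X,\ve)\leq(2m-2)\int_0^\ve\cP(X,t)\,t^{2m-3}\,dt\to0.
\]

(b) We may assume $N\leq2m-2$, so that $k=N-m+1$ satisfies $2\leq k\leq m-1$. We will place fins on top of fins. Let $(r_j)_{j\geq1}$ be a summable sequence of positive numbers, to be chosen below.

Consider the words $w=(\omega_1,\dots,\omega_j)$ with letters in $\{\pm1\}^k\subset\bR^k$. We write $|w|=j$ and $w^-=(\omega_1,\dots,\omega_{j-1})$. Choose closed intervals $I_w$, with midpoints $z_w$ and lengths $\leq r_{|w|+1}$, as follows. The interval $I_\emptyset\subset[-1,1]$ is centered at $0$. The $2^k$ intervals $I_w$ with a given $w^-$ are disjoint and lie in the interior of the middle half of $I_{w^-}$. For $|w|=j\geq1$, let $\vfi_w$ be the fin with data $(b_j,d_j,I_w)$, and define $a_w$, by
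\[
b_j=1+\frac1{j+1},\qquad d_j=\frac1{3j^2},\qquad a_w=r_j\omega_j-(z_w-z_{w^-})e_1.
\]
Then $|a_w|\leq Cr_j$, and $a_w$ is not a multiple of $e_1$ because $k\geq2$. Put
\[
F_j=F_0+\sum_{1\leq|w|\leq j}\vfi_wa_w.
\]
Fins of the same generation have disjoint supports. Since $b_j+d_j<b_{j-1}$, every fin of an earlier generation is constant near the support of $\vfi_w$. Lemma \ref{lem: fin} shows that $F_j$ is an immersion and
\begin{equation}
\mu(F_j)\leq2+C\sum_{i\geq1}2^{ki}\,(i^2r_i)^{m-1}.
\label{eq: cost}
\end{equation}
We have $|F_j-F_{j-1}|\leq Cr_j$, so the $F_j$ converge uniformly to a map $F_\infty$. If $|y|\leq1$ and $|w|=j$, then $F_j(y,z_w)=\bigl(y,\sum_{i\leq j}r_i\omega_i\bigr)$. Hence
\[
F_\infty(S^m)\supset\{|y|\leq1\}\times\Gamma^k,\qquad\Gamma:=\Bigl\{\sum_{i\geq1}\pm r_i\Bigr\}\subset\bR.
\]

If $k\leq m-2$, take $r_i=\eta2^{-i}$, so that $\Gamma=[-\eta,\eta]$. If $k=m-1$, take $r_i=\eta2^{-i}i^{-3}$. Then $r_j>\sum_{i>j}r_i$, so $\Gamma$ is a symmetric Cantor set whose $j$-th stage consists of $2^j$ disjoint intervals of length comparable to $\eta2^{-j}j^{-3}$. By the mass distribution principle $\dim\Gamma=1$. The image of $F_\infty$ then has dimension at least $2m-2$, and equality holds by (a). In both cases the series in (\ref{eq: cost}) is $O(\eta^{m-1})$, and we take $\eta$ small.
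\end{proof}

The equivalence (\ref{tag: C}) follows at once.

\section{Sample spaces with the $L^2$ metric}\label{s: L2}

Let $\nu$ be a probability measure on $M$, and let $V\subset C^\infty(M)$ be a finite dimensional space on which the $L^2(\nu)$ product is nondegenerate. We equip $V$ with this product and set $K_V(x)=|\ev_x|^2=\sum_i\Psi_i(x)^2$, where $(\Psi_i)$ is any orthonormal basis. The mean value of $K_V$ is $\dim V$.

\begin{theorem}\label{th: L2}
Let $M$ be closed of dimension $m\geq2$, and let $V$ be ample of dimension $N$. If $K_V\leq B^2N$ on $M$, then $\mu(M,V)\geq c_mB^{1-m}N$, where $c_m>0$ depends only on $m$.
\end{theorem}

\begin{proof}
We apply (\ref{eq: main1}) to $F=\ev$, with $R=B\sqrt N$. For every $j\geq0$ such that $r_j:=2^{-j}R\geq\sqrt N/2$, choose a maximal subset of $F(M)\cap B(0,r_j)$ with mutual distances $\geq r_j/4$. It has at most $C\mu(F)2^{j(m-1)}$ points, and $2^j\leq2B$. Thus all these sets together span a subspace $E\subset V$ with
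\[
\dim E\leq C\mu(F)B^{m-1}.
\]
If $|F(x)|\geq\sqrt N/2$, then $r_j/2<|F(x)|\leq r_j$ for one of these $j$, and so $\dist(F(x),E)\leq|F(x)|/2$. Hence $\dist(F,E)^2\leq(K_V+N)/4$ everywhere. On the other hand, $\dist(F,E)^2$ is the sum of the squares of an orthonormal basis of $E^\perp$. Integrating, we find $N-\dim E\leq N/2$.
\end{proof}

\begin{remark}
If $\nu$ and $V$ are invariant under a transitive group action, then $K_V$ is constant and we can take $B=1$. This applies to the tensor products of spaces of spherical polynomials studied in \cite{Ni}. In the version of that paper completed on December 4, 2010, Theorem 4.4 gives for some of them a growth exponent $\varpi<1$, which conflicts with Theorem \ref{th: L2}. The cause is a small slip. In the determinant of the scaling matrix $S(t)$ used there, a block of size $d_2-1$ is counted as having size $d_2$. After this is corrected, the same computation gives $\varpi=1$.\qed
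\end{remark}

An \emph{approximation regime} in the sense of \cite{Ni} is an increasing sequence of finite dimensional spaces $W_j\subset C^\infty(M)$ with dense union. The lower complexity $\kappa_*(M)$ is the infimum of $\liminf_j\log\mu(M,W_j)/\log\dim W_j$, taken over all regimes and all Riemannian $L^2$ products. Theorem \ref{th: L2} shows that this lower limit is at least $1$ for ample regimes with $\max K_{W_j}\leq(\dim W_j)^{1+o(1)}$. A condition of this kind cannot be avoided.

\begin{theorem}\label{th: L2sharp}
Let $(M,g)$ be a closed connected Riemannian manifold of dimension $m\geq2$, with its normalized volume measure.

\noindent{\rm(a)} There is a constant $C=C(M)$ such that, for every integer $n\geq1$ and every $B\geq1$, some ample space $V$ satisfies
\[
n\leq\dim V\leq n+C,\qquad K_V\leq CB^2n,\qquad\mu(M,V)\leq C\,(1+B^{1-m}n).
\]
{\rm(b)} There is an ample approximation regime with $\log\mu(M,W_j)/\log\dim W_j\to0$. Thus $\kappa_*(M)=0$.
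\end{theorem}

\begin{proof}
Realize $M$ as an analytic submanifold of a Euclidean space. Fix an analytic chart $x$ whose range contains $[-4,4]^m$, and an ample space $W$ of smooth definable functions. In this proof the constants may depend on these choices, and in case (II) on $g$. They do not depend on $n$, $B$ or the parameter $t$ below. Put
\[
\lambda=B\sqrt n,\qquad\omega(y)=\prod_{i=1}^{m-1}\frac{\lambda}{\cosh^2(\lambda y_i)}.
\]
We describe two ways of choosing a probability measure $\nu$, a domain $\Omega\subset M$ with coordinates $(y,z)\in(-3,3)^m$, and a small number $\alpha\in(0,1]$.

\begin{itemize}
\item[(I)] Here $W$ consists of analytic functions and $(y,z)=x$. The measure $\nu$ is the normalization of $\nu_0+\alpha\,\omega\,\chi_0\,dy\,dz$. The fixed smooth density $\nu_0\geq0$ vanishes exactly on $\overline\Omega$, and $\chi_0\geq0$ is a fixed cutoff in the chart, equal to $1$ on $\overline\Omega$. The number $\alpha$ is a small constant.
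\item[(II)] The measure $\nu$ is the normalized volume of $g$. The coordinates are given by $x_i=t\tanh(\lambda y_i)$ for $i<m$ and $x_m=tz$, with $t\leq1/\lambda$ small, and $\alpha=t^m$.
\end{itemize}
In both cases $\nu$ is comparable on $\Omega$ to $\alpha\,\omega\,dy\,dz$. Moreover, with $\|-\|$ the norm of $L^2(\nu)$, every $w\in W$ satisfies
\begin{equation}
\sup_M|w|+\sup_\Omega|\pa_yw|\leq C\|w\|,\qquad\int_\Omega w^2\,d\nu\leq C\alpha\|w\|^2\leq\frac14\|w\|^2.
\label{eq: W}
\end{equation}
In case (I) this uses that $\int w^2d\nu_0$ is positive definite on $W$, by analyticity.

Let $\chi$ be a smooth definable cutoff supported in $\Omega$, even in each $y_i$, and equal to $1$ near $[-2,2]^m$. Let $\vfi_1,\dots,\vfi_n$ be fins with $b=d=1$ and disjoint intervals of length $1/n$ in $[-2,2]$. Let $(w_l)$ be an orthonormal basis of $W$. We define $V\supset W$ to be the space of functions
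\begin{equation}
v=\sum_la_lw_l+\alpha^{-1/2}\Bigl(\lambda\sum_{i=1}^{m-1}\xi_i\,y_i\chi+\sqrt n\sum_{j=1}^nc_j\vfi_j\Bigr).
\label{eq: v}
\end{equation}
By parity and disjointness of supports, the functions $\lambda y_i\chi$ and $\sqrt n\,\vfi_j$ are orthogonal for the measure $\omega\,dy\,dz$. Their norms for this measure are comparable to $1$. By (\ref{eq: W}), $|(w,u)|\leq\frac12\|w\|\,\|u\|$ whenever $w\in W$ and $u$ is supported in $\Omega$. Therefore the Gram matrix of the basis used in (\ref{eq: v}) has its eigenvalues in $[1/C,C]$. In particular,
\[
K_V\leq C\alpha^{-1}(\lambda^2+n)\leq C\alpha^{-1}B^2n.
\]

Now let $v$ be a standard Gaussian element of $V$. For each $j$, the Gaussian vector $(a,\xi,c_j)$ has bounded dimension, and its covariance has eigenvalues in $[1/C,C]$. At a critical point in the support of $\vfi_j$, the equation $\pa_yv=0$ and (\ref{eq: W}) force
\[
\lambda|\xi|\leq C\bigl(|a|+\sqrt n\,|c_j|\bigr).
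\]
This event has probability at most $CB^{1-m}$.

The functions (\ref{eq: v}) with at most one nonzero $c_j$ belong to a single definable family, whose parameters are the coefficients, $\lambda$, $t$ and the interval of the fin. Hence a Morse function $v$ has at most $C$ critical points in the support of each fin, and at most $C$ outside all the supports. We conclude that
\[
\mu(M,V)\leq C\,(1+B^{1-m}n).
\]

To prove (a), use (I). The density of $\nu$ is smooth and positive. By Moser's theorem \cite{Mo}, a diffeomorphism of $M$ carries $\nu$ to the normalized volume of $g$. Transporting $V$ by it changes neither $\mu(M,V)$ nor $\max K_V$.

To prove (b), use (II) with $B=n$. It shows that $W$ is contained in spaces $V$ of smooth definable functions, of arbitrarily large dimension, with $\mu(M,V)\leq C(W)$. Take an ample space $W_0$ of analytic functions and a sequence $(f_j)$ of analytic functions with dense span in $C^\infty(M)$. Choose inductively $W_j\supset W_{j-1}+\bR f_j$ such that $\mu(M,W_j)^j\leq\dim W_j$.
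\end{proof}

\appendix

\section{An elementary Gaussian estimate}

The following lemma is a standard consequence of Dudley's chaining argument \cite{Du}. We include the proof because we need constants that do not depend on the dimension.

\begin{lemma}\label{lem: proj}
Given an integer $q\geq1$ and $D\geq1$, there exist an integer $n$ and $\gamma\in(0,1)$ with the following property. Let $S$ be a set of unit vectors in a Euclidean space such that $\cP(S,2^{-j})\leq D2^{qj}$ for all $j\geq0$. If $v_1,\dots,v_n$ are independent standard Gaussian vectors, then with probability at least $3/4$,
\[
\max_{i\leq n}|(v_i,y)|\geq\gamma,\qquad\forall y\in S.
\]
\end{lemma}

\begin{proof}
We may assume $S\neq\emptyset$. Choose subsets $S_j\subset S$ with $|S_j|\leq D2^{qj}$, and maps $\pi_j:S\to S_j$ with $|y-\pi_jy|\leq2^{-j}$. The expected maximum of the absolute values of $k$ centered Gaussian variables of variance $\leq\sigma^2$ is at most $\sigma\sqrt{2\log2k}$. Writing $y-\pi_ly=\sum_{j\geq l}(\pi_{j+1}y-\pi_jy)$, we get for $l\geq1$
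\[
\bE\sup_{y\in S}|(v_i,y-\pi_ly)|\leq\sum_{j\geq l}2^{1-j}\sqrt{2\log\bigl(2|S_j||S_{j+1}|\bigr)}\leq C(q,D)\sqrt l\,2^{-l}.
\]
Take $n=2q+1$ and $\gamma=2^{-l/2}$. The probability that this supremum exceeds $\gamma$ for some $i$ is at most $nC(q,D)\sqrt l\,2^{-l/2}$. The probability that $\max_i|(v_i,y)|\leq2\gamma$ for some $y\in S_l$ is at most $D2^{ql}(2\gamma)^n=2^nD\,2^{-l/2}$. If neither event occurs, the conclusion holds. For $l=l(q,D)$ large, the two probabilities add up to at most $1/4$.
\end{proof}

\end{document}
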